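# An elementary proof of the manifold turnpike theorem for port-Hamiltonian descriptor systems, with its waiting condition made explicit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karsai's manifold turnpike theorem for nonlinear port-Hamiltonian descriptor systems under minimal energy supply is reproved by elementary calculus. The dissipation map $f=R^{1/2}\eta$ is assumed to be $C^1$, rather than $C^2$, with the nonzero singular values of $Df$ bounded below near its zero set $\mathcal M$. Optimal trajectories are assumed to stay in an explicit neighborhood of $\mathcal M$. For long horizons, the boundary values must be joinable, with uniformly bounded dissipation, by a trajectory that waits on $\mathcal M$. The original proof uses this waiting condition tacitly, and an example shows that the theorem is false if it is omitted.

## 1 Introduction

An optimal control problem has a *turnpike* if its solutions spend all but a bounded amount of time near a fixed set, however long the horizon is. A standard way to prove this is to bound the integral of a function of the distance to the set by comparison with one cheap trajectory [3, 4].

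For *port-Hamiltonian* (pH) systems [11], minimizing the supplied energy between two given states amounts to minimizing the dissipated energy. The candidate turnpike is therefore the set $\mathcal M$ on which nothing is dissipated. Linear systems were treated in [14, 5]. Karsai [8, Theorem 14] treated nonlinear descriptor systems, where $\mathcal M$ is the zero set of a map $f$ and the dissipated power is $\|f\|^2$.

The main work in [8] is the estimate $c\operatorname{dist}(x,\mathcal M)\le\|f(x)\|$ near $\mathcal M$. Its proof uses the rank theorem, the Lipschitz continuity of tangent spaces [2], and the local uniqueness and differentiability of the nearest point projection [9]. Local estimates of this kind under constant rank conditions are also known in nonlinear programming [12, 1], where they are obtained from bounds on Lagrange multipliers.

We obtain the estimate from one penalized minimization and the mean value inequality. The penalty function comes from McShane's proof of the multiplier rule [10]. Haeser and dos Santos [7] give a recent account, in which constant rank is handled by selecting independent gradients and bounding the multipliers. Our simplification is to pass to the limit directly in a singular value inequality. This needs no chart, tangent space, projection map or bound on multipliers. The use of a Taylor remainder at a nearest point is taken from [8], and the final comparison is the standard one.

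One point in the statement needs correction. The proof in [8] compares with a trajectory that reaches $\mathcal M$, waits on it, and then leaves for the target, but the statement mentions only reaching and leaving. Read without the waiting, the statement is false. We prove it with this condition written out and with weaker assumptions on $f$.

Section 2 sets up the problem, and Section 3 proves the distance estimate. Section 4 defines the turnpike property, and Section 5 proves the theorem. Section 6 contains the counterexample, and Section 7 concludes.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $Df_x$ for the derivative of $f$ at $x$, and $\lambda$ for Lebesgue measure. A *nearest point* of $x$ in $\mathcal M$ is any $p\in\mathcal M$ with $\|x-p\|=\operatorname{dist}(x,\mathcal M)$. If $\mathcal M\subseteq\mathbb R^n$ is closed and nonempty, nearest points exist, though they need not be unique.

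## 2 Preliminaries and problem setting

Consider the system

$$
E(x)\dot x=(J(x)-R(x))\eta(x)+B(x)u,\qquad y=B(x)^{\mathsf T}\eta(x),\tag{pH}
$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and continuous coefficients. Here $J=-J^{\mathsf T}$, $R=R^{\mathsf T}\succeq0$, and $E^{\mathsf T}\eta=\nabla\mathcal H$ for some $\mathcal H\in C^1(\mathbb R^n,\mathbb R)$. A *trajectory* is an absolutely continuous solution for a control in a given set $\mathcal U_{\rm ad}$ of integrable controls. The proof of the theorem also applies to any narrower notion of solution. The problem is

$$
\min_{u\in\mathcal U_{\rm ad}}\int_0^T y^{\mathsf T}u\,\mathrm dt\quad\text{subject to (pH)},\quad x(0)=x_0,\quad x(T)=x_T.\tag{OCP}
$$

A trajectory with these boundary values is called *feasible*. Put

$$
f(x):=R(x)^{1/2}\eta(x),\qquad \mathcal M:=f^{-1}(0),\qquad \mathcal D(x):=\int_0^T\|f(x(t))\|^2\,\mathrm dt .
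$$

We call $\mathcal D(x)$ the *dissipation* of the trajectory $x$. Since $J$ is skew-symmetric,

$$
\tfrac{\mathrm d}{\mathrm dt}\mathcal H(x)=\eta(x)^{\mathsf T}E(x)\dot x=y^{\mathsf T}u-\|f(x)\|^2
$$

almost everywhere. Integration gives the usual energy balance

$$
\int_0^T y^{\mathsf T}u\,\mathrm dt=\mathcal H(x_T)-\mathcal H(x_0)+\mathcal D(x).\tag{1}
$$

Thus a feasible trajectory is optimal exactly when it minimizes $\mathcal D$.

## 3 Nearest points on the zero locus

The following lemma is the only geometric fact we need.

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\mathcal M=f^{-1}(0)\ne\emptyset$. Suppose that, for all $z$ in an open set $G\supseteq\mathcal M$, every nonzero singular value of $Df_z$ is at least $\sigma>0$. Let $V$ be the set of all $x$ that have a nearest point $p\in\mathcal M$ with*

$$
\|f(x)-Df_p(x-p)\|\le\tfrac12\|Df_p(x-p)\|.\tag{2}
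$$

*Then $V$ is a neighborhood of $\mathcal M$, and with $c=\sigma/2$ every $x\in V$ satisfies*

$$
c\operatorname{dist}(x,\mathcal M)\le\|f(x)\|.\tag{3}
$$

*Proof.* We first show that every $x\in\mathbb R^n$ and every nearest point $p$ of $x$ satisfy

$$
\|Df_p(x-p)\|\ge\sigma\|x-p\|.\tag{4}
$$

For $k\in\mathbb N$, let $z_k$ minimize the continuous coercive function

$$
\varphi_k(z):=\|z-x\|^2+\|z-p\|^2+k\|f(z)\|^2
$$

over $\mathbb R^n$. Since $\varphi_k(z_k)\le\varphi_k(p)=\|p-x\|^2$, the sequence $(z_k)$ is bounded and $f(z_k)\to0$. Each accumulation point $q$ therefore lies in $\mathcal M$ and satisfies

$$
\|q-x\|^2+\|q-p\|^2\le\|p-x\|^2\le\|q-x\|^2 .
$$

Hence $q=p$, and so $z_k\to p$. The equation $\nabla\varphi_k(z_k)=0$ reads

$$
w_k:=x+p-2z_k=k\,Df_{z_k}^{\mathsf T}f(z_k),
$$

so $w_k\perp\ker Df_{z_k}$. For large $k$ we have $z_k\in G$, and thus $\|Df_{z_k}w_k\|\ge\sigma\|w_k\|$. Letting $k\to\infty$ gives (4).

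For $x\in V$, the triangle inequality, (2) and (4) yield

$$
\|f(x)\|\ge\tfrac12\|Df_p(x-p)\|\ge\tfrac\sigma2\|x-p\|,
$$

which is (3).

Finally, let $q\in\mathcal M$. Choose $r>0$ such that $\|Df_a-Df_b\|\le\sigma/2$ for all $a,b$ in the ball of radius $2r$ about $q$. If $\|x-q\|<r$, then $x$ and any nearest point $p$ of $x$ lie in this ball. The mean value inequality and (4) give

$$
\|f(x)-Df_p(x-p)\|\le\tfrac\sigma2\|x-p\|\le\tfrac12\|Df_p(x-p)\|,
$$

so $x\in V$. ∎

**Remark 2.** The neighborhood constructed in the proof of [8, Lemma 5] is contained in $V$. Indeed, its points outside $\mathcal M$ have a unique nearest point and satisfy (2) strictly. The constant $c$ is the same.

## 4 Manifold turnpikes

We use the notion of [3], in the form given in [8].

**Definition 3 (manifold turnpike).** The problem (OCP) has the *manifold turnpike property* at $\mathcal M$ if, for each compact $K\subseteq\mathbb R^n$ and each $\varepsilon>0$, the quantity

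$$
\lambda\big(\{t\in[0,T]\mid\operatorname{dist}(x^*(t),\mathcal M)>\varepsilon\}\big)
$$

is bounded uniformly over all $T>0$, all $x_0,x_T\in K$ and all optimal trajectories $x^*$.

The definition makes sense for any nonempty set $\mathcal M$. In the setting of Lemma 1, the singular values of $Df$ are continuous and avoid $(0,\sigma)$ on $G$, so the rank of $Df$ is locally constant there. A nonempty level set of a $C^1$ map of constant rank $\rho$ is a $C^1$ submanifold of codimension $\rho$, by the rank theorem [13, Theorem 9.32]. This justifies the word "manifold", but no proof in this paper uses it.

## 5 Application to port-Hamiltonian systems

We now return to $f=R^{1/2}\eta$. The labels of the hypotheses correspond to those in [8].

**Assumption 4.**

- **(A1)** The map $f$ is $C^1$.
- **(A2)** The set $\mathcal M$ is nonempty.
- **(A3)** On some open set $G\supseteq\mathcal M$, all nonzero singular values of $Df$ are at least $\sigma>0$.
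- **(A4)** All optimal trajectories stay in the neighborhood $V$ of Lemma 1, and $c:=\sigma/2$. Alternatively, they stay in any other fixed set on which (3) holds for some $c>0$.

Assumption 11 of [8] implies these conditions, by Remark 2. The alternative in (A4) covers the way that assumption is verified in the examples of [8].

**Theorem 5 (manifold turnpike).** *Let Assumption 4 hold. Suppose that for each compact $K\subseteq\mathbb R^n$ there are constants $\tau,C_1,C_2\ge0$ with the following property. Whenever $x_0,x_T\in K$, $T>\tau$ and (OCP) has a solution, there are a feasible trajectory $\hat x$ and times $T_1,T_2\ge0$ with $T_1+T_2\le T$ such that*

- **(A5)** *on $[0,T_1]$, $\hat x$ moves from $x_0$ to $\mathcal M$ with dissipation at most $C_1$;*
- **(A6)** *on $[T-T_2,T]$, $\hat x$ moves from $\mathcal M$ to $x_T$ with dissipation at most $C_2$;*
- **(W)** *on $[T_1,T-T_2]$, $\hat x$ stays in $\mathcal M$.*

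*Then, for all $\varepsilon>0$, $T>0$ and $x_0,x_T\in K$, every optimal trajectory $x^*$ satisfies*

$$
\lambda\big(\{t\in[0,T]\mid\operatorname{dist}(x^*(t),\mathcal M)>\varepsilon\}\big)\le\max\Big\{\tau,\ \frac{C_1+C_2}{c^2\varepsilon^2}\Big\}.
$$

*In particular, (OCP) has the manifold turnpike property at $\mathcal M$.*

*Proof.* Let $S$ be the set of times on the left. If $T\le\tau$, then $\lambda(S)\le\tau$. Let $T>\tau$. By (1), $x^*$ minimizes $\mathcal D$. Since $f$ vanishes on $\mathcal M$, comparison with $\hat x$ gives

$$
\mathcal D(x^*)\le\mathcal D(\hat x)\le C_1+C_2.\tag{5}
$$

By (A4) and Lemma 1, $\|f(x^*(t))\|\ge c\varepsilon$ for $t\in S$. Hence $c^2\varepsilon^2\lambda(S)\le\mathcal D(x^*)\le C_1+C_2$. ∎

**Remark 6 (relation to the original statement).** The proof of [8, Theorem 14] bounds $\mathcal D(x^*)$ by the dissipation of the two arcs in (A5) and (A6), on the grounds that motion on $\mathcal M$ costs nothing. It then bounds these two terms by constants $C_1(K)$ and $C_2(K)$. Our hypotheses spell out this comparison, and $\tau$ accounts for horizons too short to contain both arcs.

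We use (A5), (A6) and (W) only to obtain the bound on $\mathcal D(x^*)$ in (5). Our proof therefore applies under every reading of the original hypotheses for which that step of [8] is valid. The dissipation inequality of [8, Theorem 12] is not needed, but it follows by inserting (3) into (1).

**Remark 7 (ways of waiting).** Suppose trajectories can be shifted in time and concatenated. Then (W) can be arranged if the two arcs have total duration at most $\tau$ and meet at an admissible steady state in $\mathcal M$. Steady states play this role in the linear theory [14, 5].

One can also wait away from $\mathcal M$. Suppose that $u=0$ is admissible and yields, from each point of $K$, a trajectory that stays in a fixed compact set $K'$ for all time. Suppose also that each point of $K'$ can be steered to each point of $K$ in time exactly $\tau$ with dissipation at most $C$. Apply $u=0$ until time $T-\tau$, and then steer to $x_T$. By (1), the total dissipation is at most $\max_{K'}\mathcal H-\min_{K'}\mathcal H+C$. Under Assumption 4, the bound of Theorem 5 then holds with this number in place of $C_1+C_2$.

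## 6 Counterexample without the waiting condition

Condition (W) cannot simply be deleted, even for a controllable system with analytic coefficients and invertible $E$.

**Example 8.** Write $x=(\xi_1,\xi_2)$, admit all integrable controls, and let

$$
E=\begin{bmatrix}0&1\\ e^{\xi_1}&-\xi_1\end{bmatrix},\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
R=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
\eta=\begin{bmatrix}\xi_1\\1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix}.
$$

Then $E^{\mathsf T}\eta=\nabla\mathcal H$ for $\mathcal H=e^{\xi_1}>0$, and (pH) is equivalent to

$$
e^{\xi_1}\dot\xi_1=u-\xi_1^2,\qquad \dot\xi_2=1-\xi_1 .
$$

The map $f(x)=(\xi_1,0)$ is linear of rank one, with $\mathcal M=\{\xi_1=0\}$ and $\sigma=1$. Nearest points are unique and the left side of (2) vanishes. Thus (A1)–(A4) hold with $V=\mathbb R^2$, also in the stronger form of [8].

Any smooth function $\xi_1(t)$ is produced by some control. Given $a,b\in\mathbb R^2$, the choice

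$$
\xi_1(t)=(1-t)a_1+tb_1+\kappa\,t(1-t),\qquad \kappa=6(1+a_2-b_2)-3(a_1+b_1),
$$

steers $a$ to $b$ in time $1$. Its dissipation is bounded for $a,b$ in a compact set. So arcs as in (A5) and (A6) exist with $T_1=T_2=1$ and with constants depending only on $K$. They can even be chosen to meet at $0\in\mathcal M$.

Now take $K=\{(1,0)\}$, so that $x_0=x_T=(1,0)$. The equation for $\xi_2$ forces $\int_0^T\xi_1\,\mathrm dt=T$ on every feasible trajectory. Hence

$$
\mathcal D(x)=\int_0^T\xi_1^2\,\mathrm dt=T+\int_0^T(\xi_1-1)^2\,\mathrm dt .
$$

For every $T>0$, the unique optimal trajectory is therefore $x^*\equiv(1,0)$, with control $u^*\equiv1$. It stays at distance $1$ from $\mathcal M$ during the whole horizon, so the turnpike property fails.

## 7 Conclusion

With the waiting condition stated, the manifold turnpike theorem of [8] follows from the energy balance and one elementary lemma. Penalization carries the singular value bound to nearest points, and this replaces all the submanifold theory in the original proof. The argument needs only a $C^1$ dissipation map and gives an explicit bound. As in [8], the confinement condition (A4) is a hypothesis, and the existence of optimal controls is not addressed. Stronger conclusions, such as exponential turnpike estimates [6], are also outside the scope of this argument.
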